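# Exact Risk Exponents for Complexity Regularized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron (1994) bounded the risk of a complexity regularized sigmoidal network by order $(\log N/N)^{1/2}$ for targets with a bounded first Fourier moment. We ask how fast this estimator really converges, and whether it is optimal on the class for which it was designed. Let the penalty come from a prior with independent weights and tails $e^{-|t|^p}$, with $p=0$ standing for polynomial tails. For the standard sigmoid we show that the worst-case mean integrated squared error is $N^{-\alpha}$, up to logarithmic factors, where

$$\alpha=\min\left\{\frac{d+1}{2d+1+p},\ \frac{2}{3+p}\right\}.$$

Here $N$ is the sample size and $d$ is the input dimension; for $p<1$ the candidate networks are taken to be uniformly bounded. The exponent $1/2$ is therefore exact for two-sided exponential priors, and it falls to $2/5$ for normal priors. No value of $p$ gives the minimax exponent $(d+2)/(2d+2)$. Least squares with concave penalties on the output weights also falls short, even when the hidden nodes and the penalty are chosen with knowledge of the target. A code that ties parallel nodes together does attain the minimax exponent. The main lower bound uses a Hankel-type matrix that has nearly low rank for every node and high rank for a sum of sinusoids.

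**Keywords:** Neural nets, complexity regularization, index of resolvability, lower bounds, Hankel matrices

## 1. Introduction

An upper bound on the risk of an estimator leaves open whether the estimator does better than the bound, and whether another estimator does better still. We consider both questions for the network estimator of Barron (1994). It minimizes the residual sum of squares plus a multiple of the description length of the weights. Its risk is at most of order $(\log N/N)^{1/2}$ when the first absolute Fourier moment $C_f$ of the target is bounded.

In a fixed dimension the exponent $1/2$ can be improved. Makovoz (1996) sharpened the approximation bound of Barron (1993) to $n^{-1/2-1/(2d)}$ for $n$ nodes, which leads to the risk exponent $(d+1)/(2d+1)$ (see Chen and White, 1999, Yang and Barron, 1999). Makovoz's rate is sharp for the convex hull of threshold nodes (Siegel and Xu, 2024), but the Fourier class is smaller than that hull. Sums of $n$ sinusoids approximate it to order $n^{-1/2-1/d}$ (DeVore and Temlyakov, 1995, Siegel and Xu, 2022), and its minimax exponent is $(d+2)/(2d+2)$. See Klusowski and Barron (2017) for minimax lower bounds and Ma and Yang (2026) for estimation by deep networks.

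The lower bounds we know of for this class, from Barron (1992) to Mao and Xu (2026), rest on its metric entropy. They treat sigmoids and sinusoids alike, so they cannot locate the sigmoidal estimator between the two exponents.

The prior raises a further question. Barron observes that Cauchy weights meet his sufficient condition and standard normal weights do not, without deciding whether the risk suffers. Later work gives upper bounds for posterior distributions and aggregates under normal or heavy-tailed weights (Tinsi and Dalalyan, 2022, Castillo and Egels, 2024, Agapiou, Castillo, and Egels, 2026). For deep rectifier networks on Hölder classes, normal priors cost at most logarithmic factors (Kong and Kim, 2024).

We determine the exponent for every tail index (Theorem 2). With the Cauchy prior it is $(d+1)/(2d+1)$, so the estimator gains nothing from the Fourier condition beyond what it gains from membership in the convex hull. Lighter tails lower the exponent, and the bound of order $N^{-1/2}$ fails as soon as $p>1$. The gap to the minimax exponent is not caused by an overly cautious penalty. It persists for least squares with a preselected number of nodes and for weighted $\ell_1$ penalties, however these are tuned (Theorem 3). It disappears when the code describes whole families of parallel nodes at once (Theorem 4).

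The reason is that a sinusoid of frequency $K$ has $d+2$ parameters but takes about $K$ sigmoids to build. Nodes might conceivably be shared among many sinusoids. We show that for a sum of $K^{d-1}$ sinusoids such sharing saves at most a logarithmic factor in description length (Theorem 1). A fit that treats the nodes separately must then pay for about $K^d$ parameters when $K^{d-1}$ would do.

The proof is a rank argument in the tradition of Kronecker's theorem on Hankel matrices (see Peller, 2003) and Sylvester's catalecticant (see Iarrobino and Kanev, 1999). Its test functions use the moment conditions for the Radon transform (Helgason, 1999) and were suggested by the ridge expansions of Petrushev (1998). For rectifier networks on Besov classes, Wang (2026) obtains lower bounds by localization in direction and bias.

## 2. Technical Summary

We use networks

$$f_n(x,\theta)=c_0+\sum_{k=1}^n c_k\,\phi(a_k^Tx+b_k),\qquad x\in[-1,1]^d, \tag{1}$$

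where $\phi=\tanh$ is the standard sigmoid up to a scaling of its argument, and $\theta$ lists all the weights. Write $\bar f_n$ for $f_n$ clipped to $[-1,1]$.

Fix $C>0$. Let $\mathcal F$ be the class of functions $f(x)=\int e^{i\omega^Tx}\tilde F(d\omega)$ on the cube that take values in $[-1,1]$ and have $C_f=\int|\omega|_1|\tilde F|(d\omega)\le C$. The norm $\|\cdot\|$ is that of $L_2(\mu)$, and $|\cdot|$ is Euclidean length. Upper bounds on approximation error and risk hold for every probability measure $\mu$ on the cube. In the lower bounds, and in Lemmas 2, 4 and 5, $\mu$ is uniform.

The data are $N$ independent copies of $(X,Y)$, where $X$ has law $\mu$, $Y=f(X)+\epsilon$, and

$$E(e^{t\epsilon}\mid X)\le e^{\sigma^2t^2/2}\quad\text{for all real } t. \tag{2}$$

Responses in $[-1,1]$ with conditional mean $f$ satisfy (2) with $\sigma=1$.

Constants in $O(\cdot)$ and $\gtrsim$ may depend on $d$, $C$, $\sigma$, and the fixed quantities $\lambda,p,\kappa,M,A$ introduced below. The notation $\tilde O$ also hides a power of $\log N$. The integers $N$ and $K$ are always sufficiently large.

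Let $\Theta$ be a countable set of parameter vectors of various sizes $n$, with complexities satisfying $\sum_\Theta e^{-L(\theta)}\le1$. The complexity regularization estimator $\hat f_N$ is the clipped network whose parameter $\hat\theta$ minimizes

$$\sum_{i=1}^N\big(Y_i-\bar f_n(X_i,\theta)\big)^2+\lambda L(\theta). \tag{3}$$

We fix any $\lambda>2\sigma^2$, a range that includes the values allowed in Barron (1994). The index of resolvability is

$$R_N(f)=\min_{\theta\in\Theta}\Big(\|f-\bar f_n(\cdot,\theta)\|^2+\lambda L(\theta)/N\Big).$$

It controls the selected complexity as well as the risk, by an argument of the kind used in Barron and Cover (1991) and Zhang (2006). All lemmas are proved in Section 3.

**Lemma 1** *For $f\in\mathcal F$,*

$$E\|f-\hat f_N\|^2+EL(\hat\theta)/N=O(R_N(f)).$$

To bound the risk from below we therefore seek targets of small norm that no network of low complexity approximates. For even $m$ with $4K\le m\le 8K$, define $\psi_m$ to vanish outside $[-1,1]$ and to satisfy

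$$\psi_m(\cos u)=\sin^{2d+1}u\,\cos mu,\qquad 0\le u\le\pi .$$

For a bounded function $G$ on $[-1,1]$, let $H(G)$ be the $K\times K$ Hankel matrix with entries

$$H(G)_{jl}=\int G\psi_m\,dt=\int_0^\pi G(\cos u)\sin^{2d+2}u\,\cos mu\,du, \tag{4}$$

where $m=4K+2j+2l$ and $0\le j,l<K$. Put $D=\binom{K+d-1}{d-1}$, which is of order $K^{d-1}$, and let $\|\cdot\|_F$ denote the Frobenius norm.

**Lemma 2** *There is a linear map $\mathcal H$ from $L_2(\mu)$ to the real $KD\times KD$ matrices with $\|\mathcal Hg\|_F=O(\sqrt K\,\|g\|)$ and the following property. To each unit vector $\xi\in\mathbf R^d$ corresponds a unit vector $w(\xi)\in\mathbf R^D$ such that, for every bounded measurable $G$,*

$$\mathcal H\big[G(\xi^Tx)\big]=H(G)\otimes w(\xi)w(\xi)^T. \tag{5}$$

*If $\xi$ is uniform on the sphere then $Ew(\xi)w(\xi)^T=I/D$. Constants are mapped to zero.*

**Lemma 3** *Let $G(t)=\phi(at+b)$. There is an absolute constant $\gamma>0$ such that, uniformly in real $a,b$ and integers $r\ge1$, the matrix $H(G)$ is within Frobenius distance $O(Ke^{-\gamma r})$ of a matrix of rank at most $8r$. If $|a|\le S$ with $S\ge1$, then $\|H(G)\|_F=O(Ke^{-2K/S})$.*

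**Lemma 4** *There are a constant $\eta_1>0$ and functions $f^K\in\mathcal F$, with $|f^K|\le1/2$ and $\|f^K\|=O(K^{-(d+1)/2})$, such that*

$$\|\mathcal Hf^K-Z\|_F\ge\eta_1K^{-d/2}$$

*for every matrix $Z$ of rank at most $\eta_1K^d$.*

These lemmas combine into a bound on the cost of approximation.

**Theorem 1** *There is a constant $\eta>0$ such that every network (1) with $\|f^K-f_n\|\le\eta K^{-(d+1)/2}$ satisfies*

$$\sum_{k=1}^n\log\big(K(1+|c_k|)\big)\ge\eta K^d. \tag{6}$$

*If also $\sum_{k\ge1}|c_k|\le K^A$, then $\gtrsim K^d/\log K$ of its nodes have $|a_k|_1\gtrsim K/\log K$.*

For the proof, suppose that (6) fails, so that $n\le K^d$. Apply Lemma 3 to node $k$ with $r$ equal to a sufficiently large constant times $\log(K(1+|c_k|))$, rounded up. By (5), the term $c_k\mathcal H[\phi(a_k^Tx+b_k)]$ is then within $K^{-2d}$ of a matrix of rank at most $8r$. Hence $\mathcal Hf_n$ is within $K^{-d}$ of a matrix of rank $O(\eta K^d)$. For small $\eta$, Lemmas 2 and 4 give

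$$\eta_1K^{-d/2}\le K^{-d}+O(\eta K^{-d/2}),$$

which is a contradiction.

For the second assertion put $S=K/((A+d+1)\log K)$. By Lemma 3, the nodes with $|a_k|_1\le S$ together contribute a matrix of norm $O(K^{A+1}e^{-2K/S})=O(K^{-2d})$. The argument just given therefore proves (6) with the sum restricted to the other nodes. Each term of that sum is at most $(A+2)\log K$, and Theorem 1 follows.

For light-tailed priors the hardest target is a single sinusoid. The next lemma is a smooth version of oscillation counting (compare Telgarsky, 2016).

**Lemma 5** *Let $\eta_2=\min\{C,1/2\}$ and $g^K(x)=\eta_2K^{-1}\sin Kx_1$. Suppose that $\sum_{k\ge1}|c_k|\le K^A$ and $\|g^K-\bar f_n\|\le\eta_2/(5K)$. Then $\gtrsim K/\log^2K$ nodes have $|a_k|_1\gtrsim K/\log K$.*

The matching constructions use the even two-node bump $\beta(z)=\phi(z+1)-\phi(z-1)$. Its Fourier transform at frequency one is $\beta_1=2\pi\sin(1)/\sinh(\pi/2)\ne0$, so

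$$\cos(\omega^Tx+\varphi)=\frac1{\beta_1}\int\cos(s+\varphi)\,\beta(\omega^Tx-s)\,ds. \tag{7}$$

Steep bumps are narrow, and so fewer of them need to be sampled. A similar gain from localization appears in Siegel and Xu (2022).

**Lemma 6** *Each $f\in\mathcal F$ has a representation on the cube, with a positive measure $\nu$, of the form*

$$f(x)=\int\cos(\omega^Tx+\varphi)\,\nu(d\omega,d\varphi),\qquad\int(1+|\omega|_1)\,d\nu=O(1). \tag{8}$$

*Let $\delta$ be small, $\Lambda=\log(1/\delta)$, and $1\le T_0\le1/\delta$. There is a network with $\sup|f-f_n|=O(\delta)$ and $\sum|c_k|=O(\Lambda)$ that consists of*

(a) *$O((T_0\Lambda)^d)$ nodes with $|a_k|_1+|b_k|=O(T_0+\Lambda)$, and*

(b) *for each $T=T_0,2T_0,4T_0,\ldots$ up to $1/\delta$, a further $O(\Lambda^4/(T\delta^2))$ nodes with $|a_k|_1+|b_k|=O(T+\Lambda)$.*

### THE RISK OF COMPLEXITY REGULARIZATION

For each $n\le N$, take a grid that comes within $N^{-2}$ of every parameter vector in every coordinate. Let $\Theta$ consist of the grid points for which $\sup_x|f_n(x,\theta)|\le M$, where $2\le M\le\infty$ is fixed.

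Put $\ell_p(t)=|t|^p$ for $p>0$ and $\ell_0(t)=\log(1+|t|)$. We say that the penalty has *type $p$* if, for some constant $\kappa$,

$$\frac1\kappa\sum_j\big(1+\ell_p(\theta_j)\big)\le L(\theta)\le\kappa\sum_j\big(\log N+\ell_p(\theta_j)\big). \tag{9}$$

Barron's construction takes $L$ to be minus the logarithm of the prior probability of a grid cell, plus a charge for $n$. With independent weights and cells of side $N^{-2}$, it gives type $0$ for the Cauchy density, type $1$ for the two-sided exponential, and type $2$ for the normal.

**Theorem 2** *Let the penalty have type $p\ge0$, and if $p<1$ let $M$ be finite. Put*

$$\alpha=\frac{d+1}{2d+1+p}\quad(p<1),\qquad\qquad\alpha=\frac2{3+p}\quad(p\ge1).$$

*For any errors satisfying (2),*

$$\frac{N^{-\alpha}}{(\log N)^{d+1}}\ \lesssim\ \sup_{f\in\mathcal F}E\|f-\hat f_N\|^2\ =\ \tilde O(N^{-\alpha}),$$

*where the upper bound holds for every $\mu$ and the lower bound for uniform $\mu$.*

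To prove the upper bound, use Lemma 6 with $\delta^2=N^{-\alpha}$. Take $T_0=\delta^{-2/(d+1)}$ if $p<1$ and $T_0=1$ otherwise. The network has fewer than $N$ nodes. Rounding it to the grid changes it by $O(1/N)$, so the rounded network is bounded by $2$ and is a candidate. By (9) its complexity is

$$\tilde O\Big(T_0^{d+p}+\delta^{-2}\max_{T_0\le T\le1/\delta}T^{p-1}\Big).$$

This is $\tilde O(\delta^{-2(d+p)/(d+1)})$ for $p<1$ and $\tilde O(\delta^{-1-p})$ for $p\ge1$. Both are $\tilde O(N\delta^2)$, and Lemma 1 gives the bound.

To prove the lower bound, make the following choices:

$$\begin{aligned}
p<1:&\quad K=\lceil N^{1/(2d+1+p)}\log N\rceil, & f&=f^K, & \delta&=K^{-(d+1)/2}, & B&=K^{d+p};\\
p\ge1:&\quad K=\lceil N^{1/(3+p)}\log N\rceil, & f&=g^K, & \delta&=K^{-1}, & B&=K^{1+p}.
\end{aligned}$$

In both cases $\|f\|=O(\delta)$ and $N\delta^2\le B/(\log N)^{3+p}$. A one-node candidate next to $\theta=0$ shows that $R_N(f)=O(\delta^2)$. By Lemma 1 and Markov's inequality, with probability at least $1/2$,

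$$L(\hat\theta)=O(N\delta^2)=O\big(B/(\log N)^{3+p}\big). \tag{10}$$

We claim that on this event $\|f-\hat f_N\|>\eta'\delta$ for a small constant $\eta'>0$. Suppose not.

When $M$ is finite, $|f|\le1/2$ implies $|f-f_n|\le(2M+1)|f-\bar f_n|$ pointwise. So for $p<1$, Theorem 1 applies to the selected network before clipping. If $p=0$, then (6) and (9) give $L(\hat\theta)\gtrsim B/\log N$, contrary to (10).

If $p>0$, then (9) and (10) bound $n$ and every $|c_k|$ by powers of $N$. Thus $\sum|c_k|\le K^A$ for some fixed $A$. Each steep node supplied by Theorem 1 (for $p<1$) or Lemma 5 (for $p\ge1$) adds $\gtrsim(K/\log K)^p$ to the complexity. Hence $L(\hat\theta)\gtrsim B/(\log N)^{2+p}$, again contrary to (10).

The risk is therefore at least $\eta'^2\delta^2/2$, which proves Theorem 2.

For $p=0$ the lower bound used only three things: bounded candidates, a candidate near zero of complexity $O(\log N)$, and the inequality $L(\theta)\gtrsim\sum_k(1+\log(1+|c_k|))$. It therefore also covers Barron's constrained sets $\Theta_{n,\varepsilon,\tau_n,C}$, on grids through the origin, when $n$ is selected by his criterion. There the bound $M$ holds automatically.

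### LEAST SQUARES WITH OTHER PENALTIES

We now drop the requirement that the penalty be a description length. Let $\phi_1,\ldots,\phi_J$ be any nodes $\phi(a_j^Tx+b_j)$, possibly together with the constant $1$, where $J\le N^A$. Consider minimizing

$$\sum_{i=1}^N\Big(Y_i-\sum_jc_j\phi_j(X_i)\Big)^2+\operatorname{pen}(c)\quad\text{subject to}\quad\sum_j|c_j|\le V. \tag{11}$$

The function $\operatorname{pen}:\mathbf R^J\to[0,\infty]$ is lower semicontinuous and finite at zero. On each set of vectors with a given pattern of signs $+,0,-$, it is either finite and concave or identically infinite. Let $\hat c$ be a measurably chosen minimizer with the fewest nonzero entries, and put $\hat f=\sum\hat c_j\phi_j$.

This covers constrained least squares with at most $n$ nodes, any charge per node, and the penalties $\sum v_j|c_j|^q$ with $0<q\le1$ and arbitrary $v_j\ge0$. The nodes, the penalty and $V$ may depend on $N$ and on the target, but not on the data. Write $\|g\|_N^2=N^{-1}\sum_i g(X_i)^2$.

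**Theorem 3** *Let $\mu$ be uniform and let the errors be normal with variance $\sigma^2>0$, independent of $X$. Take $f=f^K$ with $K=\lceil N^{1/(2d+1)}\rceil$. Every estimator (11) with $V\le N^A$ satisfies*

$$E\|f-\hat f\|^2+E\|f-\hat f\|_N^2\ \gtrsim\ \frac{N^{-(d+1)/(2d+1)}}{\log^2N}. \tag{12}$$

*If $V\le N^{1/7}$, the same bound holds for $E\|f-\hat f\|^2$ alone.*

The last assertion uses the following comparison, which is proved by the chaining method of Rudelson and Vershynin (2008).

**Lemma 7** *Let $\mathcal U$ be the symmetric convex hull of at most $N^A+1$ functions bounded by one. Then*

$$E\sup_{u\in\mathcal U}\big(\|u\|_N^2-3\|u\|^2\big)=O(N^{-1}\log^5N).$$

To prove Theorem 3 we show that each active node absorbs noise. The tool is Stein's (1981) formula; compare the degrees of freedom calculations in Tibshirani (2015).

Condition on the sites, let $\Phi$ be the matrix with entries $\phi_j(X_i)$, and put

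$$\Psi(y)=\max_{|c|_1\le V}\Big(y^T\Phi c-\tfrac12|\Phi c|^2-\tfrac12\operatorname{pen}(c)\Big).$$

This function is convex and Lipschitz. At almost every $y$ its gradient is the fitted vector $\Phi\hat c$, and by Alexandrov's theorem it has a second-order expansion.

Let $\hat n$ be the size of the support of $\hat c$. Let $\mathcal T$ be the space of vectors $h$ that vanish off this support and satisfy $\sum_j\operatorname{sgn}(\hat c_j)h_j=0$. For small $h\in\mathcal T$, the vectors $\hat c\pm h$ are feasible and have the sign pattern of $\hat c$.

The map $\Phi$ is injective on $\mathcal T$. Otherwise take a nonzero $h\in\mathcal T$ with $\Phi h=0$, and consider the bounded open segment of vectors $\hat c+th$ that have this sign pattern. The penalty is concave there and has an interior minimum, so it is constant. By lower semicontinuity an endpoint is also a minimizer, and it has smaller support, contrary to the choice of $\hat c$.

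Using $\hat c\pm h$ in the maximum at $y\pm\Phi h$, and then concavity, we get

$$\Psi(y+\Phi h)+\Psi(y-\Phi h)-2\Psi(y)\ge|\Phi h|^2 .$$

The Hessian, which is positive semidefinite, thus has trace at least $\dim\mathcal T\ge\hat n-1$. Each $\partial_i\Psi$ is nondecreasing in $y_i$, so its distributional derivative dominates its pointwise derivative. Gaussian integration by parts now gives

$$E\sum_i\epsilon_i\big(\hat f(X_i)-f(X_i)\big)\ge\sigma^2(E\hat n-1). \tag{13}$$

For $I\subset\{1,\ldots,J\}$, let $P_I$ project onto the span of the vector $(f(X_i))_i$ and the columns of $\Phi$ indexed by $I$. Since $E\exp(|P_I\epsilon|^2/4\sigma^2)\le2^{(|I|+1)/2}$,

$$E\sum_I(2J)^{-|I|}\exp(|P_I\epsilon|^2/4\sigma^2)\le3 .$$

By Jensen's inequality the selected support $\hat I$ satisfies $E|P_{\hat I}\epsilon|^2\le4\sigma^2(E\hat n\,\log (2J)+\log3)$. Applying the Cauchy–Schwarz inequality in (13) yields

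$$E\|f-\hat f\|_N^2\gtrsim\frac{E\hat n}{N\log N}\qquad\text{whenever }E\hat n\ge2. \tag{14}$$

If $E\|f-\hat f\|^2\ge\frac12\eta^2K^{-(d+1)}$, then (12) holds. Otherwise Theorem 1 applies to $\hat f$ with probability at least $1/2$. Then (6) gives $E\hat n\gtrsim K^d/\log N$, and (14) gives (12).

Finally, Lemma 7 shows that

$$E\|f-\hat f\|_N^2\le3E\|f-\hat f\|^2+\tilde O\big((V+1)^2/N\big).$$

For $V\le N^{1/7}$ the last term is negligible, because $5/7>2/3\ge(d+1)/(2d+1)$. This completes the proof of Theorem 3.

### A CODE THAT TIES THE NODES TOGETHER

For comparison we show that the same networks and the same criterion (3) reach the minimax exponent under another code. The approximation rate used here is the known one for sinusoids, cited in Section 1.

A codeword lists $m\le N$ triples $(\omega_l,\varphi_l,v_l)$ from the grid of spacing $N^{-2}$ in $[-N,N]^{d+2}$. Its complexity is

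$$L=m(d+2)\log(2N^3+1)+\log N.$$

It stands for the network obtained from $\sum_lv_l\cos(\omega_l^Tx+\varphi_l)$ by replacing each integral (7) with a finite Riemann sum, chosen in advance so that the total error is at most $1/N$ on the cube.

**Theorem 4** *With this code, for every $\mu$,*

$$\sup_{f\in\mathcal F}E\|f-\hat f_N\|^2=O\big((\log N/N)^{(d+2)/(2d+2)}\big).$$

*For uniform $\mu$ and normal errors, no estimator has a larger exponent.*

For the proof, take $K=\lceil(N/\log N)^{1/(2d+2)}\rceil$ and split the integral (8) into three parts.

Sinusoids with $|\omega|_1\le K$ are within $e^{-K}$ of their Taylor polynomials of degree $8K$, which lie in a space of dimension $O(K^d)$. By Carathéodory's theorem this part is within $O(e^{-K})$ of a combination of $O(K^d)$ sinusoids with the same total weight. The part with $K<|\omega|_1\le N$ has mass $O(1/K)$, so $K^d$ independent draws approximate it with expected squared error $O(K^{-d-2})$. The remaining part, and the rounding to the grid, contribute $O(1/N)$ in norm. Thus $R_N(f)=O(K^{-d-2}+K^d\log N/N)$, and Lemma 1 applies.

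For the lower bound, take $K=\lceil N^{1/(2d+2)}\rceil$ and consider the sums $\sum\pm v\cos(\pi j^Tx)$ over $j\in\{1,\ldots,K\}^d$. They belong to $\mathcal F$ when $v$ is a small multiple of $K^{-d-1}$. The terms are orthogonal and $Nv^2$ is small, so Assouad's lemma gives risk $\gtrsim K^dv^2\gtrsim K^{-d-2}$.

## 3. Proofs of Lemmas

**Proof of Lemma 1.** Choose $\lambda'$ with $2\sigma^2<\lambda'<\lambda$, and put $t=(\lambda'-2\sigma^2)/\lambda'^2$. For a candidate $g_\theta=\bar f_n(\cdot,\theta)$ let

$$U(\theta)=\sum_i\big[(Y_i-g_\theta(X_i))^2-\epsilon_i^2\big].$$

By (2) and $|g_\theta-f|\le2$, with $t'=(1-e^{-4t})/4$,

$$Ee^{-U(\theta)/\lambda'}\le\Big(\int e^{-t(g_\theta-f)^2}d\mu\Big)^N\le e^{-Nt'\|g_\theta-f\|^2}.$$

Put $W(\theta)=Nt'\|g_\theta-f\|^2-U(\theta)/\lambda'-L(\theta)$. Then $E\sum_\theta e^{W(\theta)}\le1$, so $EW(\hat\theta)\le0$.

If $\theta^*$ attains $R_N(f)$, then $U(\hat\theta)+\lambda L(\hat\theta)\le U(\theta^*)+\lambda L(\theta^*)$, and the right side has mean $NR_N(f)$. Combining these facts gives

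$$\lambda't'E\|f-\hat f_N\|^2+(\lambda-\lambda')EL(\hat\theta)/N\le R_N(f).\qquad\square$$

**Proof of Lemma 2.** We need two properties of the even functions $\psi_m$. First, they annihilate polynomials of degree less than $2K$. This follows from (4), because $\cos^ju\,\sin^{2d+2}u$ is a cosine polynomial of degree less than $4K$ when $j<2K$.

Second, every combination $\psi=\sum_m\alpha_m\psi_m$ satisfies

$$\int|\psi^{(j)}|^2dt=O\Big(K^{2j}\sum_m\alpha_m^2\Big),\qquad0\le j\le d. \tag{15}$$

Indeed $\psi^{(j)}(\cos u)=\sin^{2d+1-2j}u\;\tau_j(u)$, where $\tau_0=\sum\alpha_m\cos mu$ and

$$\tau_{j+1}=-(2d+1-2j)\,\tau_j\cos u-\tau_j'\sin u.$$

These trigonometric polynomials have degree $O(K)$, so each step multiplies the $L_2$ norm by at most $O(K)$. The derivatives up to order $d$ vanish at $\pm1$, so (15) holds on the whole line. By Plancherel's theorem and the Cauchy–Schwarz inequality, the Fourier transform satisfies

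$$\int|\hat\psi(\rho)|^2|\rho|^{d-1}d\rho=O\Big(K^{d-1}\sum_m\alpha_m^2\Big). \tag{16}$$

Let $\mathcal Q_j$ be the space of real homogeneous polynomials of degree $j$ on $\mathbf R^d$, with the inner product of the uniform distribution on the sphere. For $Q\in\mathcal Q_{2K}$ define $h_{m,Q}$ by

$$\hat h_{m,Q}(\omega)=Q(\omega/|\omega|)\,\hat\psi_m(|\omega|).$$

By (16) this is a real function in $L_2(\mathbf R^d)$.

The vanishing moments and evenness give $\hat\psi_m(z)=z^{2K}F(z^2)$, with $F$ entire and $|F(z^2)|$ bounded by a multiple of $e^{|\operatorname{Im}z|}$. Thus $\hat h_{m,Q}(\omega)=Q(\omega)F(\omega^T\omega)$ is entire. For complex $\omega$ we have $|\operatorname{Im}\sqrt{\omega^T\omega}|\le|\operatorname{Im}\omega|$. By the Paley–Wiener–Schwartz theorem, $h_{m,Q}$ is therefore supported in the unit ball, which lies in the cube.

The marginal of $h_{m,Q}$ in direction $\xi$ has transform $\hat h_{m,Q}(\rho\xi)=Q(\xi)\hat\psi_m(\rho)$. Hence

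$$\int G(\xi^Tx)\,h_{m,Q}(x)\,dx=Q(\xi)\int G\psi_m\,dt. \tag{17}$$

Given $g$, let $A_m\in\mathcal Q_{2K}$ represent the functional $Q\mapsto\int g\,h_{m,Q}\,dx$. For an orthonormal basis $(Q_s)$ of $\mathcal Q_{2K}$, polar coordinates and (16) give

$$\int\Big(\sum_{m,s}\alpha_{ms}h_{m,Q_s}\Big)^2dx=O\Big(K^{d-1}\sum_{m,s}\alpha_{ms}^2\Big).$$

By duality, $\sum_m\langle A_m,A_m\rangle=O(K^{d-1}\|g\|^2)$.

Now let $P_1,\ldots,P_D$ be an orthonormal basis of $\mathcal Q_K$. By orthogonal invariance $\sum_sP_s^2=D$ on the sphere. So $w(\xi)=D^{-1/2}(P_s(\xi))_s$ is a unit vector with $Eww^T=I/D$. Define

$$(\mathcal Hg)_{(j,s),(l,s')}=\frac1D\int g\;h_{4K+2j+2l,\;P_sP_{s'}}\,dx .$$

Then (17) gives (5), and the vanishing moments show that constants map to zero.

The block $(j,l)$ has entries $D^{-1}\langle A_mP_s,P_{s'}\rangle$ with $m=4K+2j+2l$. By Bessel's inequality its squared Frobenius norm is at most

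$$D^{-2}\sum_s\langle A_mP_s,A_mP_s\rangle=D^{-1}\langle A_m,A_m\rangle.$$

Each $m$ occurs in at most $K$ blocks, so $\|\mathcal Hg\|_F^2=O(K\|g\|^2)$. $\square$

**Proof of Lemma 3.** If $a=0$ then $H(G)=0$. Otherwise write $G(t)=\phi(a(t-t_0))$ and put $F(\zeta)=G(\cos\zeta)\sin^{2d+2}\zeta$. The entries (4) are the real parts of $\int_0^\pi F(u)e^{imu}du$.

Split $(0,\pi)$ into at most two intervals $(u_1,u_2)$ on which $\cos u\ne t_0$. Over such an interval consider the triangle of points $\zeta=u+iv$ with $0\le v\le e(u)/12$, where $e(u)=\min\{u-u_1,u_2-u\}$. Concavity of the sine gives

$$|\cos u-t_0|\ge\min_\pm|\cos u-\cos(u\pm e(u))|\ge\tfrac12e(u)\sin u .$$

Since $e(u)\le\frac\pi2\sin u$, we also have

$$|\cos\zeta-\cos u|\le v^2+2v\sin u\le3v\sin u\le\tfrac14e(u)\sin u .$$

So $z=a(\cos\zeta-t_0)$ lies in one of the sectors $|\arg(\pm z)|\le\pi/6$, where $\phi$ is analytic and bounded. Thus $F=O(1)$ on the triangle, uniformly in $a$ and $t_0$.

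By Cauchy's theorem we may integrate over the two upper sides of the triangle in place of its base. Each side contributes $e^{imu_j}I(m)$, with $j=1$ or $2$, where $I$ is a constant multiple of

$$\int_0^{(u_2-u_1)/2}F\big(u_j+s(\pm1+i/12)\big)\,e^{ims(\pm1+i/12)}\,ds .$$

As a function of complex $m$, this is analytic and $O(1)$ in the sector $|\operatorname{Im}m|\le\operatorname{Re}m/12$. The sector contains an ellipse with foci $4K$ and $8K$ whose shape does not depend on $K$. By Bernstein's theorem on polynomial approximation, $I$ is within $O(e^{-\gamma r})$ on $[4K,8K]$ of a polynomial $q$ of degree less than $r$.

The Hankel matrix of the sequence $e^{imu_j}q(m)$ has rank at most $r$. There are at most four such terms, and taking real parts at most doubles the rank. This proves the first assertion.

For the second, $|\phi(z)|\le1$ when $|\operatorname{Im}z|\le\pi/4$. If $|a|\le S$, the even periodic function $F$ is therefore analytic and $O(1)$ for $|\operatorname{Im}\zeta|\le1/(2S)$. Its Fourier coefficients of order $m\ge4K$ are $O(e^{-2K/S})$. $\square$

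**Proof of Lemma 4.** Let $G_\rho(t)=\cos\rho t$, so that the entries of $H(G_\rho)$ are the numbers $\hat\psi_m(\rho)$. We have

$$\int\psi_m^2\,dt=\int_0^\pi\sin^{4d+3}u\,\cos^2mu\,du\gtrsim1,$$

and (15) gives $\int\rho^2\hat\psi_m(\rho)^2d\rho=O(K^2)$. Hence $\int_{|\rho|\le C_1K}\hat\psi_m(\rho)^2d\rho\gtrsim1$ for a large constant $C_1$. Summing over the $K^2$ entries and averaging over $\rho$, we find $|\rho|\le C_1K$ with $\|H(G_\rho)\|_F^2\gtrsim K$.

By (4) and Parseval's identity, the operator norm of $H(G_\rho)$ is at most $\pi$. This $K\times K$ matrix therefore has $\gtrsim K$ singular values that are $\gtrsim1$.

Draw independent uniform directions $\xi_1,\ldots,\xi_D$ and independent signs $s_l$. With $w_l=w(\xi_l)$, put

$$g(x)=\sum_ls_l\cos(\rho\,\xi_l^Tx),\qquad W=\sum_ls_lw_lw_l^T .$$

Then $\mathcal Hg=H(G_\rho)\otimes W$ and $E\|g\|^2\le D$. Since $E(w_1^Tw_2)^2=1/D$, expanding in the signs gives $E\operatorname{tr}W^2=D$ and $E\operatorname{tr}W^4\le4D$.

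By the Paley–Zygmund inequality, the expected fraction of eigenvalues of $W$ whose square exceeds $1/2$ is at least $1/16$. That fraction is thus at least $1/32$ with probability at least $1/32$. On the other hand, $\|g\|^2>64D$ with probability at most $1/64$. Fix a realization with the first property and with $\|g\|^2\le64D$.

Let $f^K$ be $g/(KD)$ times a constant small enough that $C_{f^K}\le C$ and $|f^K|\le1/2$. Its norm is $O(K^{-(d+1)/2})$. The matrix $\mathcal Hf^K$ has $\gtrsim K^d$ singular values that are $\gtrsim K^{-d}$, and the Eckart–Young theorem completes the proof. $\square$

**Proof of Lemma 5.** Let $r=\lceil(A+2)\log K\rceil$. For $x$ in the cube with $x_1\le1-r\pi/K$, define

$$\Delta g(x)=2^{-r}\sum_{j=0}^r(-1)^j\binom rj\,g(x_1+j\pi/K,x_2,\ldots,x_d).$$

This operator does not increase the $L_2$ norm. It annihilates constants and fixes $g^K$.

Cauchy's estimate gives $|\phi^{(r)}|\le r!(4/\pi)^r$. A node $g=\phi(a_k^Tx+b_k)$ with $|a_{k1}|\le K/(2er)$ therefore satisfies $|\Delta g|\le(2r|a_{k1}|/K)^r\le e^{-r}$.

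Call the other nodes steep. A steep node also has $|\Delta g(x)|\le e^{-r}$ if $|a_k^Tx+b_k|\ge r$ on the whole segment used by $\Delta$, since it is then within $2e^{-2r}$ of a constant. For each steep node this fails only on a set of measure $O(r^2/K)$. By hypothesis, the set where $f_n\ne\bar f_n$ has measure $O(K^{-2})$.

Suppose that the number of steep nodes is less than a small multiple of $K/r^2$. Then, outside a set of measure $1/10$, the function $\Delta\bar f_n$ is defined and

$$|\Delta\bar f_n|=|\Delta f_n|\le K^Ae^{-r}\le K^{-2}.$$

The set where $|g^K|\ge\eta_2/(2K)$ has measure tending to $2/3$. So $|\Delta(g^K-\bar f_n)|\ge\eta_2/(3K)$ on a set of measure at least $1/2$. This forces $\|g^K-\bar f_n\|>\eta_2/(5K)$, a contradiction. $\square$

**Proof of Lemma 6.** Write $f(x)=f(0)+\operatorname{Re}\int(e^{i\omega^Tx}-1)\tilde F(d\omega)$. The frequencies with $|\omega|_1>1$ have total mass at most $C$. Together with $f(0)$ they give a term of the form (8), with constants placed at $\omega=0$.

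The other frequencies give a function on $\mathbf R^d$ that vanishes at zero and has all partial derivatives of positive order bounded by $C$. Multiply it by a fixed smooth cutoff equal to one on the cube. The product has Fourier transform $O((1+|\omega|)^{-d-2})$, which proves (8).

Insert (7) in (8), and keep only $|\omega|_1\le1/\delta$ and $|s|\le|\omega|_1+\Lambda$. Since $\beta(z)=O(e^{-2|z|})$, the error is $O(\delta)$ uniformly on the cube. What remains is

$$\int\beta_1^{-1}\cos(s+\varphi)\,\beta(\omega^Tx-s)\,d\Pi,$$

where $\Pi$, the restriction of $ds\,d\nu$, has mass $O(\Lambda)$.

For $|\omega|_1\le T_0$ the integrand is a function of $t=\omega^Tx/T_0\in[-1,1]$ that is analytic and bounded for $|\operatorname{Im}t|\le\pi/(4T_0)$. Its Chebyshev series, truncated at degree $O(T_0\Lambda)$, has error at most $\delta/\Lambda$. These truncations lie in a space of polynomials in $x$ of dimension $O((T_0\Lambda)^d)$. Carathéodory's theorem replaces this part of the integral by $O((T_0\Lambda)^d)$ of its integrands, with the same total mass and error $O(\delta)$. This gives the nodes in (a).

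For a shell $T<|\omega|_1\le2T$, draw $n_T=\lceil\Lambda^4/(T\delta^2)\rceil$ points from the normalized restriction of $\Pi$ and form the unbiased average. At a fixed $x$, each term being averaged is $O(\Lambda)$. Its second moment is $O(\Lambda/T)$, because $\int\beta^2<\infty$ and the shell has $\nu$-mass $O(1/T)$.

Apply Bernstein's inequality and a union bound over a grid of spacing $\delta^3$. For some realization, the error at every grid point is

$$O\big(\Lambda(Tn_T)^{-1/2}+\Lambda^2/n_T\big)=O(\delta/\Lambda).$$

The error has Lipschitz constant $O(\Lambda/\delta)$, so this bound holds on the whole cube. Summing over the $O(\Lambda)$ shells gives the nodes in (b), with total error $O(\delta)$. The sum of the absolute output weights is at most a constant times the mass of $\Pi$. $\square$

**Proof of Lemma 7.** Let $s_i$ be independent signs, and write $|u|^2=\sum_iu(X_i)^2$ and $S(u)=\sum_is_iu(X_i)^2$. Symmetrization with an independent copy of the sites bounds $N$ times the expectation in the lemma by $2E\sup_u(2S(u)-|u|^2)$.

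Fix the sites. By random sampling of terms and Hoeffding's inequality, $\mathcal U$ has a $t$-cover in the maximum norm over the sites with log-cardinality $O(t^{-2}\log^2N)$. On the set $|u|\le R$, the increment $S(u)-S(u')$ is sub-Gaussian with scale at most $2R\max_i|u(X_i)-u'(X_i)|$. Dudley's chaining bound, stopped at $t=1/N$, gives

$$E\sup_{|u|\le R}S(u)^2=O(R^2\log^4N).$$

Summing over $R=1,2,4,\ldots$ up to $2\sqrt N$, we obtain

$$E\sup_u\frac{S(u)^2}{1+|u|^2}=O(\log^5N).$$

The lemma follows from $2S(u)-|u|^2\le1+S(u)^2/(1+|u|^2)$. $\square$

## Remark

The first assertion of Lemma 3 needs only that $\phi$ extend to a bounded analytic function on each of the sectors $|\arg(\pm z)|<\pi/4$. Theorem 3 and the lower bound for $p=0$ therefore also hold for the arctangent, the error function and the signum function.

Several points are not settled here. We have not determined the powers of $\log N$ or the dependence of the constants on $d$. Theorem 3 does not cover a quadratic penalty on the output weights. For $p<1$ we do not know whether the bound $M$ can be removed from Theorem 2. Removing it would require showing that clipping very large values on a very small set cannot make a network cheaper to describe.
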